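# Constrained Functional Gradient Flows Have No Bias–Variance Trade-off at the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional gradient methods for particle-based variational inference move $N$ particles along a velocity field fitted to those same particles. On a constrained domain, the training objective contains a boundary integral. The constrained functional gradient flow (CFG) of Zhang et al. (2024) estimates it from the particles in a band of width $h$, with variance of order $1/(Nh)$. In this paper, we prove that continuous-time $N$-particle CFG with a kernel function class converges on every smooth, bounded, connected domain, and that this variance never enters the error. For every small $h>0$, the particles follow the probability flow of reflected Langevin diffusion to within $(h+1/N)^{1/2-\epsilon}$. When the band is so thin that an independent sample would miss it altogether, a multi-stage schedule integrates functions of any prescribed smoothness $s$ with error $N^{-s/d+\epsilon}$. No rule with $N$ nodes has a better exponent than $s/d$. The reason is that the band estimator acts on the particles as a wall. The exact boundary integral lacks this effect and can send almost every particle to the boundary.

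## 1 Introduction

Sampling from an unnormalized density is a basic task in Bayesian inference. Particle-based variational inference methods (ParVIs), such as Stein variational gradient descent (SVGD) (Liu and Wang, 2016), approach it with a deterministic interacting system. Functional gradient methods learn the velocity of this system by minimizing a regularized Stein discrepancy over a function class (di Langosco et al., 2021; Cheng et al., 2023). The hope is that interacting particles represent the target better than the same number of independent draws.

Many targets are supported on a domain $\Omega=\{g\le0\}$. Zhang et al. (2024) proposed CFG for this setting. It needs no mirror map, and its function class need not be tangent to $\partial\Omega$. Instead, the boundary integral in the objective is estimated from particles near the boundary. Their convergence theorem concerns infinitely many particles. It assumes that the particle density stays smooth and that the learned velocity is accurate. They also bound the mean squared error of the boundary estimator by $O(h^2+1/(Nh))$, which suggests $h\asymp N^{-1/3}$.

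Two questions remain. First, does the finite system converge? Its particles are dependent, they can stick to the boundary, and no boundary condition is imposed on the fitted field. Second, can it be particle-efficient when one term of its objective is estimated with error $N^{-1/3}$, which is worse than Monte Carlo?

In this paper, we answer both questions positively for a Matérn kernel class, keeping the original band estimator. Our bounds improve as $h$ decreases, and for very thin bands they reach the optimal exponent. The main observation is that the band term, evaluated along the flow, is the time derivative of a nonnegative quantity. We therefore never need it to be an accurate estimate. The statistical price of the boundary is instead the volume of a region that contains almost no particles, which is of order $1/N$.

## 2 Related Work

On $\mathbb R^d$, Banerjee et al. (2025) proved an $N^{-1/2}$ rate for time-averaged SVGD in kernel Stein discrepancy. Without its boundary term, the kernel method studied here is regularized SVGD (He et al., 2024), and it is close to the score-based particle methods of Maoutsa et al. (2020) and Boffi and Vanden-Eijnden (2022). He et al. (2026) obtained finite-particle bounds for regularized SVGD that match the Monte Carlo order at best. Balasubramanian et al. (2026) proved uniform-in-time propagation of chaos for SVGD, with logarithmic rates in general metrics. These works do not treat a boundary. Some of them track the dependence on dimension, which we do not.

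On constrained domains, Shi et al. (2022) remove the boundary with a mirror map. Carrillo et al. (2014) study projected particle dynamics with a fixed interaction potential. Cont (2026) constructs the probability flow of a reflected diffusion from the exact score. Wang and Kanamori (2026) build the no-flux condition into the score class, which avoids the variance of a boundary estimator. We know of no earlier finite-particle guarantee for a flow whose boundary term is estimated from its own particles.

Equal-weight rules of optimal order are known to exist in several settings (Bondarenko et al., 2013). Stationary particle configurations are known to integrate certain functions exactly (Liu and Wang, 2018; Chen et al., 2025). Our concern is whether CFG reaches such accuracy from an independent initial sample. The proof borrows the localized relative entropy method (Dafermos, 1979), the exact penalty viewpoint (Zangwill, 1967), and the $\varepsilon$-net principle (Haussler and Welzl, 1987). Coarse-to-fine schedules appear in cascadic multigrid (Bornemann and Deuflhard, 1996) and in kernel gradient flows (Kang et al., 2026).

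## 3 Background

**Notations.** We write $\mu(F)=\int F\,d\mu$ and identify a density with its measure. The Stein operator of a density $p$ is $\mathcal A_pz=\nabla\cdot z+z\cdot\nabla\log p$. For the target $p^*$, we put $\mathcal A=\mathcal A_{p^*}$ and $Lf=\mathcal A\nabla f$. The following assumption holds throughout.

**Assumption 3.1.** The dimension is $d\ge2$, and $\Omega$ is the closure of a bounded connected open set with $C^\infty$ boundary. The densities $p^*$ and $p_0$ are smooth and positive on $\Omega$.

No convexity is assumed. We write $\Omega=\{g\le0\}$, where $g$ is smooth, equals the signed distance near $\partial\Omega$, and is constant outside a compact set. Then $\mathbf n=\nabla g$ extends the outward normal.

### 3.1 Constrained Functional Gradient Flow

For a particle density $p$, CFG minimizes
$$
\int_\Omega p\left(\tfrac12|v|^2-\mathcal Av\right)dx+\int_{\partial\Omega}p\,v\cdot\mathbf n\,dS .\tag{1}
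$$
The minimizer is $\nabla\log(p^*/p)$. Given particles $x_1,\dots,x_N\in\Omega$, the boundary integral is replaced by the band estimator
$$
\frac1{Nh}\sum_{i:\ g(x_i)\ge-h}v(x_i)\cdot\mathbf n(x_i).\tag{2}
$$
Particles follow $v$ where $g<0$ and $-\lambda\nabla g/|\nabla g|$ where $g\ge0$.

### 3.2 Probability Flow of Reflected Diffusion

We switch the target on smoothly. Fix a smooth $\chi$ with $\chi(t)=0$ for $t\le1/2$ and $\chi(t)=1$ for $t\ge1$, and let $\pi_t\propto p_0^{1-\chi(t)}(p^*)^{\chi(t)}$. The law of reflected Langevin diffusion with drift $\nabla\log\pi_t$, started from $p_0$, solves
$$
\partial_tp_t+\nabla\cdot(p_tu_t)=0,\qquad u_t=\nabla\log(\pi_t/p_t),\qquad u_t\cdot\mathbf n=0\ \text{ on }\partial\Omega .
$$
Since $p_t=p_0$ for $t\le1/2$, all compatibility conditions hold. Hence $p_t$ is smooth and positive up to the boundary (Ladyženskaja et al., 1968, Chapter IV). The Neumann spectral gap and elliptic regularity give, for every $k$,
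$$
\|p_t-p^*\|_{C^k}+\|u_t\|_{C^k}\le C_ke^{-ct}.\tag{3}
$$
We denote the flow of $u_t$ by $Y_t$. It preserves $\Omega$ and transports $p_0$ to $p_t$.

## 4 Main Method

We first show that the accuracy of (2) cannot be what makes CFG converge. We then define the finite-particle dynamics and identify the property that does.

### 4.1 Insufficiency of the Exact Boundary Integral

**Example 4.1.** Let $p^*$ be uniform on the unit ball and let $p_0\propto e^{-|x|^2/2}$. Move each particle by $v_t(x)=x/(1+2t)$ until it reaches the sphere, where the piece-wise field holds it. The particles still in the interior have density proportional to $e^{-|x|^2/(2+4t)}$. Thus $v_t$ exactly minimizes (1) for this density at all times. Nevertheless $x_t=\sqrt{1+2t}\,x_0$, so almost every particle ends on the boundary.

The exact objective determines the Fokker–Planck equation in the interior, but it supplies no boundary condition.

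### 4.2 Training Objective

Let $\mathcal H$ be the Matérn space of vector fields with integer order $r$ and length scale $\ell$, normed by $\|v\|_{\mathcal H}=\|(1-\ell^2\Delta)^{r/2}v\|_{L^2(\mathbb R^d)}$. This space depends on neither $\Omega$ nor $p^*$. Define
$$
\mu_t(F)=\frac1N\sum_iF(x_i(t)),\qquad P_t(F)=\frac1{Nh}\sum_i\sigma_i(t)F(x_i(t)).
$$
Here $\sigma_i=1$ if $g(x_i)>-h$ and $\sigma_i=0$ if $g(x_i)<-h$. As usual for a discontinuous differential equation, $\sigma_i$ may take any value in $[0,1]$ when $g(x_i)=-h$. So $P_t(v\cdot\mathbf n)$ is the estimator (2). With ridge parameter $\nu>0$, the velocity is
$$
v_t=\arg\min_{v\in\mathcal H}\ \mu_t\left(\tfrac12|v|^2-\mathcal A_{\pi_t}v\right)+P_t(v\cdot\mathbf n)+\tfrac\nu2\|v\|_{\mathcal H}^2 .
$$
It is computed from an $N\times N$ kernel system and characterized by
$$
\mu_t(v_t\cdot z)+\nu\langle v_t,z\rangle_{\mathcal H}=\mu_t(\mathcal A_{\pi_t}z)-P_t(z\cdot\mathbf n)\qquad\text{for all }z\in\mathcal H.\tag{4}
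$$

A *solution* consists of Lipschitz paths $x_i(t)\in\Omega$ and measurable $\sigma_i,q_i$ such that, for almost every $t$,
$$
\dot x_i=v_t(x_i)-q_i,\qquad q_i=0\ \text{ if }x_i\notin\partial\Omega,\qquad|q_i|\le2\,q_i\cdot\mathbf n(x_i).\tag{5}
$$
This includes projection onto $\Omega$. It also includes the sliding motion of the piece-wise field when $\lambda\ge3\sup_\Omega|v_t|$, since $q_i$ is then a nonnegative multiple of $v_t+\lambda\mathbf n$. Particles on the boundary remain in the training set.

Solutions exist. After truncating $|q_i|$ at a large constant, the allowed velocities form an upper semicontinuous map with compact convex values, because $v_t$ is affine in $\sigma$. Each value meets the tangent cone of $\Omega^N$. These are the hypotheses of the viability theorem (Aubin and Cellina, 1984, Chapter 4). Our results hold for every solution.

### 4.3 The Band Estimator as a Wall

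Define
$$
U(x)=\frac{(g(x)+h)_+}{h},\qquad a_i(t)=\int_0^tq_i\cdot\mathbf n\,dt',\qquad e_i=U(x_i)+\frac{a_i}h\ge0 .
$$

**Proposition 4.2.** *For almost every $t$, we have $h^{-1}\sigma_i\,v_t(x_i)\cdot\mathbf n(x_i)=\dot e_i$.*

Indeed, $\dot x_i\cdot\mathbf n=0$ at almost every time when $g(x_i)=-h$. Hence $\frac d{dt}U(x_i)=h^{-1}\sigma_i\dot x_i\cdot\mathbf n$ almost everywhere. The claim follows from (5), since $\sigma_i=1$ whenever $q_i\ne0$.

We can therefore read $P_t$ as the force exerted by a wall, and $e_i$ as the work done against it. Algorithm 1 runs these dynamics with a schedule for $(\ell,\nu)$. Given integers $J$ and $K$, put
$$
\gamma=\max\{h,1/N\},\quad M=\gamma^{-1/(Jd+2d+72)},\quad m=2d(Jd+2d+73),\quad r=4K(m+d).
$$

> **Algorithm 1: Kernel CFG.** A *stage* runs (4)–(5) for time $M^4\ell^2$ with $(\ell,\nu)$ fixed.
>
> 1. Draw $x_1(0),\dots,x_N(0)$ independently from $p_0$.
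> 2. For $j=1,\dots,J$, run a stage with $\ell=M^{-j}$ and $\nu=M^{-8K}$.
> 3. For $k=0,\dots,K$, run a stage with $\ell=M^{-J}$ and $\nu=M^{4k-8K}$. Continue from a *checkpoint*: any time in that stage at which $\mu_t(|v_t|^2)+\nu\|v_t\|_{\mathcal H}^2$ is at most its average over the stage.
> 4. Return the empirical measure $\hat\mu$ at the last checkpoint.

## 5 Theoretical Analysis

Our first result concerns the first stage alone, which is CFG with one fixed kernel. It lasts until $T=M^2$, when $p_T$ is within $O(e^{-cT})$ of $p^*$. Let $\Phi_t$ be the flow of the learned field $v_t$ on $\mathbb R^d$.

**Theorem 5.1 (Every small bandwidth).** *Fix $\epsilon\in(0,1/2)$ and $S\ge1$. There are integers $J,K$ and constants $c,\gamma_0>0$ with the following property. For all $N$ and $h>0$ with $\gamma\le\gamma_0$, with probability at least $1-\exp(-\gamma^{-c})$, every solution satisfies:*

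1. $\displaystyle\int_0^T\|v_t-u_t\|^2_{L^2(\Omega)}dt\le\gamma^{1-\epsilon}$.
2. *For all $t\le T$,* $\ \displaystyle\max_i|x_i(t)-Y_t(x_i(0))|+\mathrm{TV}\big((\Phi_t)_\#p_0,\,p_t\big)\le\gamma^{1/2-\epsilon}$.
3. *For every smooth $\phi$ supported in the interior of $\Omega$,* $\ |\mu_T(\phi)-p^*(\phi)|\le C_\phi\,(h+N^{-S})$.

There is no lower bound on $h$. The first statement proves that the learned velocity is accurate, which earlier theory assumed. The second identifies reflection as the boundary condition selected by the band, in contrast with Example 4.1. The third has neither a band variance term nor a Monte Carlo term.

The full schedule gives optimal rates up to the boundary.

**Theorem 5.2 (Thin bands are optimal).** *The integers in Theorem 5.1 can be chosen so that the following also holds on the same event. If $h\le N^{-K}$, then for every $0<s\le S$ and every $\phi\in C^s(\Omega)$,*
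$$
|\hat\mu(\phi)-p^*(\phi)|\le C_s\,N^{-s/d+\epsilon}\,\|\phi\|_{C^s(\Omega)} .
$$
*If $d/2<s\le S$, the same bound holds with $H^s(\Omega)$ in place of $C^s(\Omega)$.*

The exponent $s/d$ is optimal, even for weighted rules (Bakhvalov, 1959). Among $2N$ disjoint balls of radius $cN^{-1/d}$, at least $N$ contain no node. Bumps of height $N^{-s/d}$ on those balls form a function of bounded norm that vanishes at all nodes and has integral of order $N^{-s/d}$.

For $s>d/2$ and small $\epsilon$, the rate is faster than that of independent draws from $p^*$. Such draws would leave the band empty with probability $1-O(N^{1-K})$.

The proofs are in Appendix B and use the estimates of Appendix A.

## 6 Conclusion

We proved that finite-particle CFG with a kernel class follows the probability flow of reflected diffusion and can attain the optimal integration exponent on non-convex domains. The band estimator supplies the boundary condition through the work identity of Proposition 4.2. Its variance on independent samples does not limit the accuracy of the sampler.

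## A Preliminary Estimates

The constants in $\lesssim$ may depend on $\Omega,g,p^*,p_0,\chi,J,K$, but never on $N$ or $h$. We take $\gamma$ so small that $M$ dominates these constants, and $K$ so large that $M^{-4K}\le\gamma^S$. In a stage with parameters $(\ell,\nu)$, put
$$
R=M^2\ell,\qquad\eta=(\gamma\ell^{-d})^{1/2},\qquad\delta=M^{d+8}\eta .
$$
The stage lasts for time $R^2$. We have $h\le\ell$ and $\delta\le M^{-28}$. Since $d\ge2$, both $\delta$ and $\ell\delta$ are nondecreasing from one stage to the next.

Let $\Omega^+$ be the $(\ell/M)$-neighborhood of $\Omega$. Let $H^k_\ell$ denote the Sobolev norm in which each derivative is multiplied by $\ell$. For $x\in\Omega$, define
$$
[F]_k(x)=\max_{|\alpha|\le k}\ \sup_{\Omega^+\cap B(x,\ell)}\ell^{|\alpha|}|\partial^\alpha F|,\qquad z^*=[z]_m,\qquad\|z\|_G^2=\|z\|^2_{L^2(\Omega)}+\nu\|z\|_{\mathcal H}^2 .
$$
For a function defined only on $\Omega$, the supremum is taken over $\Omega\cap B(x,\ell)$. Changing the radius by a constant factor changes the $L^p$ norms of $[F]_k$ by a constant factor.

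The dilated domains $\Omega/\ell$ and $\Omega^+/\ell$ have uniformly smooth boundaries. The usual extension, trace, embedding and interpolation inequalities therefore hold on them with uniform constants.

**Lemma A.1.** *For $z\in\mathcal H$, we have $\|z\|_{L^2(\Omega^+)}\lesssim\|z\|_G$ and*
$$
\|z^*\|_{L^2(\Omega)}+\ell^{d/2}\|z^*\|_{L^\infty(\Omega)}\lesssim M\|z\|_G .
$$

*Proof.* At a point of $\Omega^+\setminus\Omega$, take the $r$-th finite difference along the inward normal with step $\ell/M$. This expresses $z$ through its values in $\Omega$, with a remainder of $L^2$ norm $O(M^{-r}\|z\|_{\mathcal H})$. Since $M^{-r}\le\sqrt\nu$, the first claim follows. Interpolation now gives
$$
\|z\|_{H_\ell^{m+d}(\Omega^+)}\lesssim\nu^{-(m+d)/(2r)}\|z\|_G\le M\|z\|_G .
$$
Sobolev embedding on cells of size $\ell$ gives the second claim. ∎

**Lemma A.2.** *With probability at least $1-e^{-cM}$, the following hold for each $\ell=M^{-j}$, $1\le j\le J$.*

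(a) $\mu_0(\{g\ge-h\})\le M\gamma$.

(b) $|\mu_0(F)-p_0(F)|\le M\eta\int_\Omega[F]_d\,dx$ *for all $F\in C^d(\Omega)$.*

(c) *For every cube $Q$ of the grid $\ell\mathbb Z^d$ and every $F\in C^m(\Omega)$ with $[F]_m\le M$,*
$$
p_0(Q\cap\{F>\gamma\})\le2\mu_0(Q\cap\{F>0\})+M\gamma .
$$

*Proof.* Part (a) is the Chernoff bound, since $p_0(\{g\ge-h\})\lesssim\gamma$ and $N\gamma\ge1$.

For (b), dilate space by $1/\ell$ and multiply masses by $\ell^{-d}$. Take a partition of unity by translates $\varrho$ of a bump with small support. Each $\varrho(\mu_0-p_0)$ is a sum of independent centered elements of $H^{-d}(\mathbb R^d)$. Their norms are at most $A\lesssim\eta^2$, and their second moments sum to at most $B\lesssim\eta^2$.

By Bernstein's inequality in Hilbert space (Pinelis, 1994), the norm of the sum exceeds $t$ with probability at most $2\exp(-t^2/(2B+At))$. Take $t=M^{1/2}\eta$ and a union bound over the $O(1/\gamma)$ bumps. Pairing each piece with a local extension of $F$ and summing proves (b).

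For (c), the unit ball of $C^m$ on a cube has a uniform $\varepsilon$-net of log-cardinality $O(\varepsilon^{-d/m})$ (Kolmogorov and Tikhomirov, 1959). Our class, restricted to $Q$, thus has a $(\gamma/2)$-net of log-cardinality $O((M/\gamma)^{d/m})=O(M^{1/2})$. For a net element $F'$, let $Q'=Q\cap\{F'>\gamma/2\}$. If $p_0(Q')>M\gamma$, then $\mu_0(Q')\ge p_0(Q')/2$ except with probability $e^{-M/8}$. Take a union bound over net elements and cubes. For the element nearest to $F$, we have $Q\cap\{F>\gamma\}\subset Q'\subset\{F>0\}$. ∎

The rest of the argument is deterministic on this event.

## B Proofs

Extend $u_t$ to smooth fields with a common compact support, preserving (3). Extend $p_0$ to a smooth positive function, and extend $p_t$ by transporting it along $Y_t$. The continuity equation then holds on $\mathbb R^d$. As measures, $p_0$ and $p_t$ remain restricted to $\Omega$. All derivatives of $Y_t$ and $Y_t^{-1}$ are bounded uniformly in $t$, and $|Y_t-Y_\infty|\lesssim e^{-ct}$.

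Write $y_i=x_i(0)$ and $w=v-u$. Equation (4) becomes
$$
\mu_t(w\cdot z)+\nu\langle w,z\rangle_{\mathcal H}=\mu_t(\mathcal A_{p_t}z)-P_t(z\cdot\mathbf n)-\nu\langle u,z\rangle_{\mathcal H}.\tag{6}
$$

### B.1 Stability of the Particle System

**Proposition B.1.** *In every stage,*
$$
\sup_{y\in\Omega}\int_{\rm stage}w_t^*(Y_ty)\,dt\le\ell\delta,\tag{7}
$$
$$
\int_{\rm stage}\|w_t\|_G^2\,dt+\sup_t\frac1N\sum_ie_i(t)\lesssim1 .\tag{8}
$$

*Proof.* We use induction on the stage and continuity in time. Suppose that (7) holds in all earlier stages and up to the present time in the current stage. We will improve its right side to $O(\ell\delta/M)$.

**Step 1: consequences of (7).** At almost every time when $x_i\in\partial\Omega$, we have $\dot x_i\cdot\mathbf n=0$. Thus $q_i\cdot\mathbf n=w\cdot\mathbf n$ and $|q_i|\le2|w(x_i)|$. Grönwall's inequality and (3) give
$$
|\Phi_ty-Y_ty|+|x_i(t)-Y_ty_i|\lesssim\ell\delta\qquad(y\in\Omega).\tag{9}
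$$
Since $\delta\ll1/M$, these points and the segments joining them stay in the sets over which $w^*$ is computed. Along them, $\int_0^t\ell^{k-1}|\nabla^kv|\,dt'\lesssim1$ for $1\le k\le m$. The variational equations and (5) then give
$$
\ell^{k-1}|\nabla^k\Phi_t|\lesssim1\quad(1\le k\le m),\qquad|x_i(t)-\Phi_ty_i|\lesssim a_i(t).\tag{10}
$$
Apply Lemma A.2(b) to $F\circ Y_t$ and use (9). This yields
$$
|\mu_t(F)-p_t(F)|\lesssim\delta\int_\Omega[F]_d\,dx.\tag{11}
$$
In particular, balls of radius $\ell$ have $\mu_t$-mass $O(\ell^d)$. Taking $F=|z|^2$ and using Lemma A.1 gives the first relation below. Taking $z=\mathbf n$ in (6) gives the second:
$$
\mu_t(|z|^2)+\nu\|z\|_{\mathcal H}^2\asymp\|z\|_G^2,\qquad P_t(1)\lesssim1+\|w\|_G.\tag{12}
$$

**Step 2: a local entropy identity.** Fix a center $x_0\in\Omega$. Let $\omega=1$ in the first stage. In later stages, where $R\le1$ and $t\ge M^2$, let
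$$
\omega(x)=\exp\left(-\sqrt{1+|x-x_0|^2/R^2}\right).
$$
Put $\psi=\omega^2$. Then $|\partial^\alpha\omega|\lesssim R^{-|\alpha|}\omega$ and $\int_\Omega\psi\lesssim R^d$. Also, $\psi$ does not increase from one stage to the next.

For $y\in\Omega$, define
$$
\theta_t(y)=\log\frac{p_t(\Phi_ty)\det\nabla\Phi_t(y)}{p_0(y)} .
$$
The continuity equation gives $\dot\theta=(\mathcal A_{p_t}w)\circ\Phi_t$, so $|\theta|\lesssim\delta$. With $\Omega_t=\Phi_t(\Omega)$, introduce the nonnegative quantities
$$
\mathcal K=\int_\Omega(\psi\circ\Phi_t)(e^\theta-1-\theta)\,p_0,\qquad W=\frac1N\sum_i\psi(x_i)e_i,
$$
$$
V^+=\int_{\Omega_t\setminus\Omega}\psi\,p_t\,dx,\qquad V^-=\int_{\Omega\setminus\Omega_t}\psi\,p_t\,dx,\qquad\mathcal E=\mathcal K+V^-+W .
$$
A change of variables shows that
$$
\mathcal K+V^--V^+=p_t(\psi)-p_0\big((1+\theta)\,\psi\circ\Phi_t\big).
$$
Put $F=\mathcal A_{p_t}(\psi w)$. The time derivative of the right side is
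$$
-p_0(F\circ\Phi_t)-p_0\big(\theta\,(w\cdot\nabla\psi)\circ\Phi_t\big)+O(\|u\|_\infty\|\nabla\psi\|_\infty).
$$
By Proposition 4.2,
$$
\dot W=P_t(\psi v\cdot\mathbf n)+\frac1N\sum_ie_i\,\dot x_i\cdot\nabla\psi(x_i).
$$
Now use (6) with $z=\psi w$. The term $P_t(\psi w\cdot\mathbf n)$ cancels, leaving
$$
\frac d{dt}(\mathcal E-V^+)+\mu_t(\psi|w|^2)+\nu\langle w,\psi w\rangle_{\mathcal H}=T_1+T_2+T_3+T_4,\tag{13}
$$
where
$$
\begin{aligned}
T_1&=(\mu_0-p_0)(F\circ\Phi_t),\\
T_2&=\frac1N\sum_i\big[F(x_i)-F(\Phi_ty_i)+e_i\,\dot x_i\cdot\nabla\psi(x_i)\big],\\
T_3&=-p_0\big(\theta\,(w\cdot\nabla\psi)\circ\Phi_t\big),\\
T_4&=P_t(\psi u\cdot\mathbf n)-\nu\langle u,\psi w\rangle_{\mathcal H}+O(\|u\|_\infty\|\nabla\psi\|_\infty).
\end{aligned}
$$
The Leibniz rule gives $\langle w,\psi w\rangle_{\mathcal H}=(1+O(\ell/R))\|\omega w\|_{\mathcal H}^2$. By (12), the two quadratic terms in (13) therefore sum to at least $c\|\omega w\|_G^2$.

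**Step 3: the error terms.** Let $E=M^{2d+8}\gamma$. This number is the same in every stage. By Lemma A.2(b), (10) and Lemma A.1,
$$
|T_1|\lesssim\frac{M\eta}\ell\int_\Omega\omega\,(\omega w)^*\lesssim\frac{M^2\eta R^{d/2}}\ell\|\omega w\|_G=\frac{\sqrt E}R\|\omega w\|_G .
$$

For $T_2$, use (10), $h\le\ell$ and $|\dot x_i|\le3|w(x_i)|+|u(x_i)|$. Split $e_i=U(x_i)+a_i/h$. Apply Cauchy–Schwarz to the part containing $U|w|$, noting that $U^2\le U$ on $\Omega$. This gives
$$
|T_2|\lesssim\frac{\sqrt W}R\|\omega w\|_G+\frac W{R^2}+\frac1N\sum_i\psi(x_i)\frac{a_i}h\,\frac{w^*(Y_ty_i)}\ell .
$$
The functions $a_i$ are nondecreasing, and $\psi(x_i)$ varies by a bounded factor within a stage. By (7), the last sum has time integral $O(\delta W(t))$ up to time $t$.

Since $|\theta|\lesssim\delta$, Cauchy–Schwarz and Lemma A.1 give $|T_3|\lesssim R^{-1}\sqrt{\mathcal K}\,\|\omega w\|_G$.

For $T_4$, tangency of $u$ gives $|u\cdot\mathbf n|\lesssim he^{-ct}$ in the band. In the first stage, use (12) and $\sqrt\nu\le\gamma$. In later stages, use $hP_t(1)\le1$ and $t\ge M^2$. In both cases,
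$$
|T_4|\lesssim\gamma e^{-ct/2}(1+\|\omega w\|_G).
$$

**Step 4: the volume outside $\Omega$.** The layer $\{0<g\le(M+1)\gamma\}$ contributes $O(M\gamma)$ to $V^+$. For the rest, apply Lemma A.2(c) to $g\circ\Phi_t-M\gamma$, which is admissible by (10). The weight $\psi\circ\Phi_t$ varies by a bounded factor on each cube, and its suprema over the cubes sum to $O(M^{2d})$. Hence
$$
V^+\lesssim M^{2d+1}\gamma+\frac1N\sum_i\psi(x_i)\,\mathbf 1\{g(\Phi_ty_i)>M\gamma\}.
$$
If $g(\Phi_ty_i)>M\gamma$, then $g(x_i)\le0$ and (10) force $a_i\gtrsim Mh$. Thus $e_i\gtrsim M$ for each particle counted in the sum, and
$$
V^+\lesssim E+W/M.\tag{14}
$$

**Step 5: closing the argument.** Integrate (13) from the start $t_0$ of the stage. Young's inequality and Steps 3 and 4 give
$$
\mathcal E(t)+\int_{t_0}^t\|\omega w\|_G^2\lesssim\mathcal E(t_0)+E+R^{-2}\int_{t_0}^t\mathcal E .
$$
We have $t-t_0\le R^2$, and $\mathcal E(0)\le M\gamma$ by Lemma A.2(a). Changing the weight between stages does not increase $\mathcal E$. Grönwall's inequality and induction over the $J+K+1$ stages yield, uniformly in $x_0$,
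$$
\mathcal E(t)+\int_{t_0}^t\|\omega w\|_G^2\lesssim E.\tag{15}
$$
For $y\in\Omega$, choose $x_0=Y_\infty y$. Lemma A.1 and Cauchy–Schwarz in time give
$$
\int_{t_0}^tw^*(Y_{t'}y)\,dt'\lesssim M\ell^{-d/2}R\sqrt E=\ell\delta/M .
$$
This proves (7). Finally, repeat Steps 2–5 with $\omega=1$ in all stages. The bounds for $T_1$ and $V^+$ then hold with $M^8\eta^2\le1$ in place of $E$. This proves (8). ∎

### B.2 Proof of Theorem 5.1

In the first stage, $\omega=1$. Statement 1 follows from (15), and the bound on the trajectories follows from (9). By (14) and (15),
$$
\mathrm{TV}\big((\Phi_t)_\#p_0,p_t\big)\le p_0(|e^\theta-1|)+V^++V^-\lesssim\sqrt E .
$$
The powers of $M$ in these bounds depend only on $d$. Together with the constants, they are at most $\gamma^{-\epsilon}$ when $J$ is large and $\gamma$ is small.

For statement 3, let $f$ be smooth with $\nabla f\cdot\mathbf n=0$ on $\partial\Omega$. Then $|\nabla f\cdot\mathbf n|\lesssim h\|f\|_{C^2}$ in the band. Test (4) with an extension of $\nabla f$, and use (5) and (12). For $t\ge1$, this gives
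$$
\left|\frac d{dt}\mu_t(f)-\mu_t(Lf)\right|\lesssim(1+\|w\|_G)\left(\sqrt\nu\,\|\nabla f\|_{H^r_\ell}+h\|f\|_{C^2}\right)+\frac{\|f\|_{C^1}}N\sum_i\dot a_i .\tag{16}
$$
By (8), $N^{-1}\sum_ia_i\lesssim h$.

Take $f_t=e^{(T-t)L}(\phi-p^*(\phi))$, using the Neumann semigroup. Since $\phi$ lies in the domain of every power of $L$, we have $\|f_t\|_{C^k}\le C_{\phi,k}e^{-c(T-t)}$ for all $k$. Integrating (16) over $[1,T]$ and using (8) gives
$$
|\mu_T(\phi)-p^*(\phi)|\le C_\phi\left(e^{-cT}+\sqrt\nu+h\right).
$$
Since $e^{-cT}+\sqrt\nu\lesssim\gamma^S\le h+N^{-S}$, the proof is complete. ∎

### B.3 Decay of the Velocity at the Checkpoints

From now on $h\le N^{-K}$, so $\gamma=1/N$. Call a quantity *negligible* if it is $O(N^CM^{-2K})$, where the exponent $C$ depends only on $d$. Both $h$ and $\sqrt\nu$ are negligible. By (8), so is each $a_i$.

**Lemma B.2.** *Let $\varphi$ be a Neumann eigenfunction with $L\varphi=-\kappa\varphi$, $p^*(\varphi^2)=1$ and $0<\kappa\le M^{2J}$. Then $\mu_t(\varphi)$ is negligible throughout step 3 of Algorithm 1.*

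*Proof.* Let $j\ge1$ be the first index with $\kappa\le M^{2j}$. Elliptic regularity gives $\|\varphi\|_{H^k}\lesssim\kappa^{k/2}$. From stage $j$ on, it follows that $\|\nabla\varphi\|_{H^r_\ell}\lesssim\ell^{-1}$ and $\|\varphi\|_{C^2}\lesssim N^C$. By (8), the right side of (16) then has negligible time integral.

Thus $\frac d{dt}\mu_t(\varphi)=-\kappa\mu_t(\varphi)$ up to an error with negligible integral. The duration of stage $j$, multiplied by $\kappa$, is at least $cM^2$. The initial value is therefore damped by a factor $e^{-cM^2}$. ∎

The next proposition lets us treat integrands that satisfy no boundary condition. Let $\beta_k$ be the value of $\|v_t\|_G$ at the $k$-th checkpoint. By (8) and (12), $\beta_k\lesssim N^C$.

**Proposition B.3.** *For $1\le k\le K$, we have $\beta_k^2\lesssim M^{-4}\beta_{k-1}^2$ up to a negligible term.*

*Proof.* Measure length in units of $\ell=M^{-J}$, time in units of $\ell^2$, and mass in units of $\ell^d$. The equations keep their form with $\ell=1$, and the stage becomes $[0,M^4]$. All $\beta_k$ are multiplied by the same power of $\ell$, and negligible quantities remain negligible. By (3), the estimates (7) and (11) hold, up to constants, with $v$ and $p^*$ in place of $w$ and $p_t$.

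Let $x_i^0,\sigma_i^0,\mu^0,P^0$ and $\beta=\beta_{k-1}$ refer to the preceding checkpoint, whose ridge was $M^{-4}\nu$. By (12), $P^0(1)\lesssim N^C$. Define
$$
b(z)=\mu^0(\mathcal Az)-P^0(z\cdot\mathbf n).
$$
This functional depends only on $z|_\Omega$. So (4), (12) and Sobolev extension give
$$
|b(z)|\lesssim\beta\left(\|z\|_{L^2(\Omega)}+M^{-2}\sqrt\nu\,\|z\|_{H^r(\Omega)}\right).\tag{17}
$$

We also need a bound on $P^0$. Suppose that $F\le c_Q$ on $Q\cap\operatorname{supp}P^0$ for each unit grid cube $Q$, where $c_Q\ge0$. Apply (17) to $z=\sum_Qc_Q\varrho_Q\mathbf n$, where $\varrho_Q\ge\mathbf 1_Q$ are translates of a smooth bump. We obtain
$$
P^0(F)\lesssim\sum_Qc_Q+\beta\Big(\sum_Qc_Q^2\Big)^{1/2}.\tag{18}
$$

Introduce
$$
\xi_t=\int_0^tv,\qquad\zeta_t=\xi_t\cdot\mathbf n,\qquad D=\int_0^{M^4}v_t^*\,dt,
$$
$$
I=\int_0^{M^4}\|v_t\|_G^2\,dt,\qquad Z=\sup_t\|\zeta_t\|_{H^{d+1}(\partial\Omega)} .
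$$
By (7) and Lemma A.1,
$$
D\lesssim\delta,\qquad\|\xi_t\|_G\le M^2\sqrt I,\qquad\int_0^{M^4}\|v^*_t\|_{L^2}\,dt+\sup_t\|\zeta_t\|_{H^{2d+2}(\partial\Omega)}\lesssim M^3\sqrt I.\tag{19}
$$
Set $\Lambda=I+\beta^2+\iota$. Here $\iota$ is negligible, and is chosen so that every negligible error below is $O(\delta\iota)$.

**Step 1: the normal displacement is small from above.** Since the $a_i$ are negligible,
$$
x_i(t)-x_i^0=\xi_t(x_i^0)+O\big(D(x_i^0)^2\big)\tag{20}
$$
up to a negligible term. Suppose that $\sigma_i^0>0$. Then $g(x_i(t))-g(x_i^0)\le h$. Up to a negligible term, this difference equals
$$
\int_0^t\dot\zeta_{t'}(x_i(t'))\,dt'=\zeta_t+\int_0^t\xi\cdot\nabla\dot\zeta\,dt'+O(D^3),
$$
with the right side evaluated at $x_i^0$.

Write $\xi\cdot\nabla\dot\zeta=\zeta\,\partial_{\mathbf n}\dot\zeta+\xi\cdot\nabla_{\rm tan}\dot\zeta$, and integrate the second term by parts in time. With $\Xi_t=|\zeta_t|+|\nabla_{\rm tan}\zeta_t|$, we find at $x_i^0$ that
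$$
(\zeta_t)_+\lesssim D\,\Xi_t+\int_0^tv^*\,\Xi\,dt'+D^3
$$
up to a negligible term. The right side is also $O(\delta D)$.

Since $x_i^0$ lies within $h$ of $\partial\Omega$, we may evaluate $\Xi$ at the nearest boundary point. By Sobolev embedding, the squared suprema of $\Xi_t$ over the sets $Q\cap\partial\Omega$ sum to $O(Z^2)$. Hence (18) and (19) give
$$
P^0\big((\zeta_t)_+\big)\lesssim ZM^3\sqrt\Lambda+\delta M^6\Lambda.\tag{21}
$$

**Step 2: an energy inequality.** Test (4) with $v_t$ and integrate in time, using Proposition 4.2. Each $e_i$ decreases by at most $U(x_i^0)\le\sigma_i^0$. Therefore
$$
c\int_0^t\|v\|_G^2\le\mu^0(\mathcal A\xi_t)+\int_0^t(\mu_{t'}-\mu^0)(\mathcal Av)\,dt'+hP^0(1).
$$
By (20), Taylor's formula and (11), the integral on the right equals
$$
\int_0^t\!\!\int_\Omega p^*\,\xi\cdot\nabla\mathcal Av+O(\delta M^6\Lambda)
=-\tfrac12p^*\big((\mathcal A\xi_t)^2\big)+\int_0^t\!\!\int_{\partial\Omega}p^*\zeta\,\mathcal Av+O(\delta M^6\Lambda).
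$$
The boundary term is $O(ZM^3\sqrt I)$ by (19). Moreover,
$$
\mu^0(\mathcal A\xi_t)=b(\xi_t)+2P^0\big((\zeta_t)_+\big)-P^0(|\zeta_t|).
$$
Using (21), we conclude that for all $t\le M^4$,
$$
\int_0^t\|v\|_G^2+\|\mathcal A\xi_t\|_{L^2(\Omega)}^2+P^0(|\zeta_t|)\lesssim|b(\xi_t)|+ZM^3\sqrt\Lambda+\delta M^6\Lambda.\tag{22}
$$

**Step 3: the displacement is almost tangent.** Inserting (17) and (19) into (22) gives $P^0(|\zeta_t|)\lesssim M^6\Lambda$. Hence $P^0(\zeta_t^2)\lesssim\delta M^6\Lambda$.

Take $z=\zeta_t^2\mathbf n$. The product inequality $\|\zeta^2\|_{H^r}\lesssim\|\zeta\|_\infty\|\zeta\|_{H^r}$ on $\Omega$ and (17) give $|b(z)|\lesssim\beta\delta M^2\sqrt I$. By the divergence theorem and (11),
$$
\int_{\partial\Omega}p^*\zeta_t^2=p^*(\mathcal Az)=b(z)+P^0(\zeta_t^2)+O(\delta M^6I)\lesssim\delta M^6\Lambda .
$$
Interpolating with the $H^{2d+2}$ bound in (19) yields
$$
Z\lesssim\delta^{1/4}M^3\sqrt\Lambda\le M^{-4}\sqrt\Lambda .
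$$
With $\xi=\xi_{M^4}$, inequality (22) becomes
$$
I+\|\mathcal A\xi\|_{L^2}^2\lesssim|b(\xi)|+\Lambda/M.\tag{23}
$$

**Step 4: bounding $b(\xi)$.** Let $f$ solve $Lf=\mathcal A\xi$ in $\Omega$, with $\nabla f\cdot\mathbf n=\xi\cdot\mathbf n$ on $\partial\Omega$ and $p^*(f)=0$. Write $f=f^\flat+f^\sharp$, where $f^\flat$ is the projection onto the Neumann eigenfunctions with rescaled eigenvalue at most $1$. Elliptic regularity on the original domain, followed by rescaling, gives
$$
\|\nabla f\|_{H^k}+\|\nabla f^\flat\|_{H^k}\lesssim\|\xi\|_{H^k(\Omega)}\qquad(0\le k\le r).
$$

The field $\xi-\nabla f^\sharp$ is tangent to $\partial\Omega$ and has $C^1$ norm $O(N^C)$. Its band term is therefore negligible. Its image under $\mathcal A$ is $Lf^\flat$, which by Weyl's law is a combination of $O(N)$ eigenfunctions covered by Lemma B.2. Hence $b(\xi-\nabla f^\sharp)$ is negligible.

For the remaining part, the spectral cutoff gives $\|f^\sharp\|_{H^1}\lesssim\|\nabla f^\sharp\|_{L^2}$. Orthogonality and integration by parts give
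$$
p^*(|\nabla f^\sharp|^2)=p^*(\xi\cdot\nabla f^\sharp)=-p^*(f^\sharp\mathcal A\xi)+\int_{\partial\Omega}p^*f^\sharp\,\xi\cdot\mathbf n .
$$
By the trace inequality, $\|\nabla f^\sharp\|_{L^2}\lesssim\|\mathcal A\xi\|_{L^2}+Z$. Also, $M^{-2}\sqrt\nu\,\|\nabla f^\sharp\|_{H^r}\lesssim\sqrt I$ by (19). So (17) gives
$$
|b(\xi)|\lesssim\beta\big(\|\mathcal A\xi\|_{L^2}+\sqrt\Lambda\big)+\delta\iota .
$$
Insert this into (23) and apply Young's inequality to get $I\lesssim\beta^2+\iota$. The checkpoint rule and (12) give $\beta_k^2\lesssim M^{-4}I$. ∎

### B.4 Proof of Theorem 5.2

Return to the original units, with $\ell=M^{-J}$. Iterating Proposition B.3 gives $\beta_K\lesssim N^CM^{-K}$, where $C$ depends only on $d$.

Let $\phi$ have norm one. Extend it to $\mathbb R^d$. Let $\phi_\ell$ be its mollification at scale $\ell$, using a kernel whose moments of orders $1,\dots,\lceil S\rceil$ vanish. Then $\|\phi_\ell\|_{H^r_\ell}\lesssim1$. Solve
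$$
Lf=\phi_\ell-p^*(\phi_\ell)\ \text{ in }\Omega,\qquad\nabla f\cdot\mathbf n=0\ \text{ on }\partial\Omega,\qquad p^*(f)=0 .
$$
Elliptic regularity gives $\|\nabla f\|_{H^r_\ell}\lesssim1$ and $\|f\|_{C^2}\lesssim N^C$. Test (4) at the last checkpoint with an extension of $\nabla f$. By (12),
$$
|\hat\mu(\phi_\ell)-p^*(\phi_\ell)|=|\hat\mu(Lf)|\lesssim\beta_K+h(1+\beta_K)N^C\lesssim N^{C}M^{-K}.
$$

It remains to bound the contribution of $\phi-\phi_\ell$. In the Hölder case, $\|\phi-\phi_\ell\|_\infty\lesssim\ell^s$. In the Sobolev case, embedding on cubes of side $\ell$ gives
$$
\sum_Q\ell^d\sup_Q|\phi-\phi_\ell|^2\lesssim\|\phi-\phi_\ell\|_{L^2}^2+\ell^{2s}\|\phi-\phi_\ell\|_{H^s}^2\lesssim\ell^{2s},
$$
and each cube has $\hat\mu$-mass $O(\ell^d)$ by (11). In both cases,
$$
|\hat\mu(\phi)-p^*(\phi)|\le C_s\left(\ell^s+N^CM^{-K}\right).
$$
Finally, $\ell=N^{-J/(Jd+2d+72)}$. First choose $J$ so large that $\ell^s\le N^{-s/d+\epsilon}$ for all $s\le S$. Then choose $K$ so large that $N^CM^{-K}\le N^{-S}$. ∎

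## C Limitations and Future Work

**Time discretization.** Our results are in continuous time. Thin bands make the dynamics stiff, so an explicit integrator would need very small steps. The best bandwidth for a given step size remains open. We do not claim that the dependence on $h$ in Theorem 5.1 is sharp.

**Neural networks.** We assume exact minimization over a kernel class. The proof tests the optimality condition (4) against localized fields, which a trained network of finite width need not allow.

**Dimension.** The rates are asymptotic in fixed dimension. The kernel order $r$ and the required number of particles are large, and we have not optimized them. We report no experiments.

**Geometry and initialization.** We require a smooth connected domain, a feasible initial density and the warm-up of Section 3.2. Corners and infeasible starts are not covered.
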